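# The Exact Statistical Limit of Same-Sample Methods for Bilinear Games with Independent Intercept Noise

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider stochastic bilinear games in the model of Li et al. (2022), where the coupling matrix has bounded fourth moments and is independent of the gradient noise at the equilibrium. The best known guarantees on the squared error after $K$ samples are of order $\sigma_g^2/(\mu^2K)$, with $\mu$ the smallest singular value of the mean coupling. We determine the dimension-free minimax error as $K\to\infty$, including its constant. It equals $c_\star\sigma_g^2/K$, where $c_\star$ is an explicit function of $\mu$, the variance of the coupling, and the smallest eigenvalue of its second moment. The lower bound holds for all algorithms, provided the fourth-moment bound exceeds an explicit threshold. A restarted method with two gradient evaluations per sample comes arbitrarily close to it.

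The constant $c_\star$ can be smaller than $1/\mu^2$ by any factor, and it is finite for rectangular games whose second moment is nonsingular. It returns to exactly $1/\mu^2$ if we remove sample reuse, independence, or the fourth-moment bound. When the intercept noise has only $p<2$ moments and the coupling fluctuates in every direction, reusing samples improves the exponent of $K$ itself.

## 1 INTRODUCTION

Bilinear games are the simplest minimax problems on which gradient descent-ascent fails, and they are a standard test for stochastic methods. We study the problem

$$\min_x\max_y\ \mathbb E f_\xi(x,y),\qquad f_\xi(x,y)=x^\top B_\xi y+\text{random linear terms},\tag{1}$$

and write $g_\xi$ for the gradient of $f_\xi$ at a Nash equilibrium $z^*=(x^*,y^*)$.

Li et al. [2022] analyze Stochastic ExtraGradient (SEG) with averaging and restarts for (1). Their setting has three distinctive features:

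- Each sample is used for two gradient evaluations.
- The matrix $B_\xi$ is independent of $g_\xi$.
- A fourth moment of $B_\xi$ is bounded.

With $B=\mathbb EB_\xi$, $\mu^2=\lambda_{\min}(BB^\top)$ and $\mathbb E\|g_\xi\|^2\le\sigma_g^2$, their bound on the squared error has leading term at least $18\sigma_g^2/(\mu^2K)$. This order is optimal when $B_\xi$ is deterministic.

Their theorems contain two more parameters: the variance $\sigma^2=\sigma_B^2$ of the coupling, and

$$\tau^2=\lambda_{\min}(\mathbb EB_\xi B_\xi^\top)\wedge\lambda_{\min}(\mathbb EB_\xi^\top B_\xi).$$

Randomness in $B_\xi$ only worsens their statistical term. Yet they also show that the last iterate of SEG settles at squared distance $O(\sigma_g^2/\tau^2)$, and $\tau$ can be much larger than $\mu$. One might therefore hope for the rate $\sigma_g^2/(\tau^2K)$. We show that the truth lies between the two rates. With $v=\tau^2-\mu^2$, the correct constant is

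$$c_\star=\begin{cases}\dfrac1{\mu^2+v^2/\sigma^2}&\text{if }\mu\sigma^2\ge v(\tau+\mu),\\[3mm]\dfrac1{\tau^2}\left(1+\dfrac{\sigma^2}{(\tau+\mu)^2}\right)&\text{otherwise.}\end{cases}\tag{2}$$

**Main contributions.** The results below are worst-case over all dimensions and hold under the assumptions of §2.

(i) No algorithm has asymptotic squared error below $c_\star\sigma_g^2/K$, even if it sees every sampled game in full [Theorem 3.1]. A method with two evaluations per sample attains $(1+\epsilon)c_\star\sigma_g^2/K$ and forgets its initialization exponentially [Theorem 3.2]. Averaged SEG with a constant step size can be worse by an arbitrary factor [Proposition 3.5].

(ii) All three features above are needed. If any one is removed and $\mu>0$, the minimax constant is exactly $1/\mu^2$ [Theorem 3.3]. In particular, same-sample methods are statistically stronger than all independent-sample methods, by a factor that can be arbitrarily large.

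(iii) Suppose that $g_\xi$ has only a $p$-th moment, $1\le p<2$, and that the variance of the coupling is bounded below in every direction. Then two evaluations per sample still give $O(1/K)$, while every method with one evaluation has error $\Omega(K^{-2(p-1)/p})$ [Theorem 3.4].

### 1.1 Related Work

**Statistical rates for bilinear games.** Besides Li et al. [2022], the closest result is that of Du et al. [2022]. They obtain a term of order $\sigma_g^2/(\mu^2K)$ with independent samples and bounded variance. This is the worst-case order of the asymptotic covariance of averaged stochastic approximation [Polyak and Juditsky, 1992; Mou et al., 2020]. That covariance is locally minimax when the sampling law may be perturbed freely [Duchi and Ruan, 2021]. Such perturbations destroy the independence of $B_\xi$ and $g_\xi$, which is why they do not rule out our upper bound.

**Reusing samples.** Mishchenko et al. [2020] and Gorbunov et al. [2022] analyze same-sample SEG. Yoon and Loizou [2026] give problems on which either sampling rule makes SEG unstable while the other does not. These results concern particular algorithms, whereas our separations concern the oracles. Multiple queries per sample also appear in the lower bounds of Arjevani et al. [2023] for nonconvex minimization. Our second evaluation computes the gradient of $\frac12\|\nabla f_\xi\|^2$, as in consensus optimization [Mescheder et al., 2017]. Loizou et al. [2020] remove the bias of this quantity by using two samples. For us, that bias is the source of the gain.

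**Regression and instruments.** Under independence, (1) is a linear regression with matrix covariates. It is classical that independence supplies extra moment conditions and that combining them improves efficiency [Hansen, 1982; Chamberlain, 1987]. Mourtada [2022] finds the exact minimax risk for scalar responses. Here the response is a vector with adversarial covariance, the law of the design is unknown, and the dimension may far exceed $K$. The upper bound in Theorem 3.4 adapts the known fact that robust regression tolerates heavy noise independent of the design [e.g., Pesme and Flammarion, 2020].

**Tools.** Our lower bounds use the van Trees inequality [Van Trees, 1968; Gill and Levit, 1995]. We construct the optimal weights with the storage-function argument behind the Kalman–Yakubovich–Popov lemma [Willems, 1971].

**Organization.** §2 defines the model, §3 states the results, §4 gives examples, and §5 concludes. The proofs are in Appendices A–D.

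**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The order $\preceq$ is the positive semidefinite order. Polynomials in two matrices are noncommutative and have real coefficients.

## 2 SETUP FOR MAIN RESULTS

Let $z=(x,y)$. The sample gradient is

$$r_\xi(z)=\nabla f_\xi(z)=A_\xi(z-z^*)+g_\xi,\qquad A_\xi=\begin{pmatrix}0&B_\xi\\B_\xi^\top&0\end{pmatrix}.$$

Li et al. translate $z^*$ to the origin. We instead start the algorithm at the origin and treat $z^*$ as unknown. Define

$$A=\mathbb EA_\xi,\qquad N_\xi=A_\xi-A,\qquad V=\mathbb EN_\xi^2,\qquad M=\mathbb EA_\xi^2=A^2+V.$$

**Assumption 2.1 (Coupling).** We have

$$\mu^2I\preceq A^2\preceq L^2I,\qquad M\succeq\tau^2I,\qquad V\preceq\sigma^2I,\qquad \mathbb EA_\xi^4\preceq L^4I.$$

**Assumption 2.2 (Intercept).** The vector $g_\xi$ is independent of $B_\xi$, with $\mathbb Eg_\xi=0$ and $\mathbb E\|g_\xi\|^2\le\sigma_g^2$.

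These are the assumptions of Li et al. in symmetric form. Their fourth-moment parameter $\sigma_{B,2}^2$ bounds $\mathbb E(A_\xi^2-M)^2$, so any $L$ with $L^4\ge\|M\|^2+\sigma_{B,2}^2$ is valid.

Throughout, we take $\tau,\sigma>0$ and

$$0\le\mu\le\tau,\qquad v=\tau^2-\mu^2\le\sigma^2,\qquad L\ge\tau+2\sigma.\tag{3}$$

The first two conditions lose no generality, since $A^2\preceq M\preceq A^2+\sigma^2I$. The third is used only to make our hard instances admissible. Rectangular and singular games have $\mu=0$.

An algorithm knows the parameters and the dimensions, and it may be randomized. It receives $K$ independent samples and evaluates their gradients at adaptively chosen points. Unless we say otherwise, it may evaluate each sample any number of times. For fixed $D,\sigma_g>0$, the minimax risk is

$$R_K=\inf_{\text{algorithms}}\ \sup_{\text{games}}\ \mathbb E\|\hat z_K-z^*\|^2.$$

The supremum is over games of all dimensions that satisfy Assumptions 2.1 and 2.2 and have $\|z^*\|\le D$.

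## 3 THE MINIMAX CONSTANT AND THE VALUE OF SAMPLE REUSE

We begin with the lower bound, proved in §A.

**Theorem 3.1 (Lower Bound).** *Under (3),*

$$\liminf_{K\to\infty}KR_K\ge c_\star\sigma_g^2.$$

*If $z^*$ is unrestricted, then $R_K\ge c_\star\sigma_g^2/K$ for every $K\ge1$. Both bounds hold for square games with nonsingular $B$, bounded $B_\xi$ and Gaussian $g_\xi$, even when the laws of $B_\xi$ and $g_\xi$ are known.*

To match this bound, observe that two evaluations of one sample give

$$h_\xi(z)=r_\xi\big(z+r_\xi(z)\big)-r_\xi(z)=A_\xi r_\xi(z).$$

Put $e=z-z^*$. By independence, $\mathbb Er_\xi=Ae$ and $\mathbb E(h_\xi-Ar_\xi)=Ve$. At the equilibrium, the noises in these two measurements are uncorrelated, with variances at most $\sigma_g^2$ and $\sigma^2\sigma_g^2$. If $P_1A+P_2V=I$, then weighting the measurements by $P_1$ and $P_2$ recovers $e$, and the intercept noise contributes variance at most

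$$\big(\|P_1\|^2+\sigma^2\|P_2\|^2\big)\sigma_g^2$$

per sample.

Two difficulties remain. The matrices $A$ and $V$ need not commute, so the weights cannot be chosen one eigenvalue at a time. They also cannot be estimated when the dimension exceeds the sample size. Lemma B.1 resolves both by giving nearly optimal weights as fixed polynomials $p_1(A,V)$ and $p_2(A,V)$. Substituting $V=M-A^2$, we regard

$$q_1=p_1-p_2A,\qquad q_2=p_2$$

as polynomials in $(A,M)$. These can be applied to a vector by sampling.

> **Algorithm 1: Restarted Averaging of Two Same-Sample Statistics**
>
> **Require:** polynomials $q_1,q_2$, an integer $k$, and batch sizes $b_{J-1},\dots,b_0$.
>
> Set $z\leftarrow0$. For $b=b_{J-1},\dots,b_0$:
>
> 1. Let $\bar r$ and $\bar h$ be the averages of $r_\xi(z)$ and $h_\xi(z)$ over the same $b$ fresh samples.
> 2. Compute an estimate $u$ of $q_1\bar r+q_2\bar h$, one monomial at a time. Replace each product $Aw$ by the average of $r_\xi(z+bw)/b$ over $k$ fresh samples. Replace each product $Mw$ by the average of $h_\xi(z+bw)/b$ over $k$ fresh samples.
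> 3. Restart from $z\leftarrow z-u$.
>
> **Output:** $\hat z_K=z$.

The method stores a constant number of vectors and evaluates each sample at most twice. Its analysis is in §B.

**Theorem 3.2 (Matching Upper Bound).** *For every $\epsilon>0$ there is a constant $C=C(\epsilon,\mu,\tau,\sigma,L)$ with the following property. For each $K\ge C$, the inputs of Algorithm 1 can be chosen so that it uses at most $K$ samples and, on every game satisfying Assumptions 2.1 and 2.2,*

$$\mathbb E\|\hat z_K-z^*\|^2\le(1+\epsilon)\frac{c_\star\sigma_g^2}{K}+Ce^{-K/C}\|z^*\|^2.$$

*The inputs do not depend on the dimensions, on $\sigma_g$, or on $z^*$. Consequently, under (3), $\lim_{K\to\infty} KR_K=c_\star\sigma_g^2$.*

We do not optimize $C$, and we make no claim that it matches the accelerated forgetting rate of Li et al. The next two theorems are proved in §C.

**Theorem 3.3 (Each Feature Is Necessary).** *Assume (3) and $\mu>0$. Then $\lim_{K\to\infty}KR_K=\sigma_g^2/\mu^2$ after any one of the following changes to the model.*

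*(a) Each sample may be evaluated at only one point.*

*(b) Independence is removed from Assumption 2.2.*

*(c) The fourth-moment bound is removed from Assumption 2.1.*

With heavier tails, the second evaluation changes the rate of convergence.

**Theorem 3.4 (Infinite Variance).** *Assume (3), $0<\mu<\tau$ and $1\le p<2$. Add the condition $V\succeq vI$ to Assumption 2.1. Replace the variance bound in Assumption 2.2 by $\mathbb E\|g_\xi\|^p\le\sigma_g^p$. Then $R_K=O(1/K)$ with two evaluations per sample, and $R_K=\Omega(K^{-2(p-1)/p})$ with one. The implied constants depend only on $\mu,\tau,\sigma,L,\sigma_g,D$.*

SEG also evaluates each sample twice. However, it weights the second statistic by its step size, which stability limits to $1/\|B\|$. The consequence is proved in §D.

**Proposition 3.5 (Averaged SEG).** *Assume (3). There is a game satisfying Assumptions 2.1 and 2.2 on which averaged same-sample SEG, with any fixed step size $\eta>0$ and any fixed finite set of restart times, satisfies*

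$$\liminf_{K\to\infty}K\,\mathbb E\|\hat z_K-z^*\|^2\ge\frac{\sigma_g^2}{\mu^2+\tau^4/L^2}.$$

As $L$ grows, this bound approaches $\sigma_g^2/\mu^2$, whereas $c_\star$ does not depend on $L$.

## 4 EXAMPLES

**Isotropic coupling noise.** When $v=\sigma^2$, formula (2) becomes $c_\star=2/(\tau(\tau+\mu))$. Square games with i.i.d. Gaussian perturbations of $B$ have these parameters. The experiment of Li et al. in dimension $100$ corresponds to $\mu=\sigma=1$, for which $c_\star=2-\sqrt2\approx0.59$.

**Three different orders.** Take $\sigma=1$, $\tau=t$ and $\mu=t^3$, and let $t\to0$. The known constant has order $1/\mu^2=t^{-6}$. The constant suggested by the last iterate is $1/\tau^2=t^{-2}$. The true constant is $c_\star\sim t^{-4}$.

**Rectangular games.** For $\mu=0$, bounds in terms of $1/\mu^2$ are vacuous, while $c_\star=1/\tau^2+\sigma^2/\tau^4$. Algorithm 1 then converges to the particular equilibrium at which Assumption 2.2 holds.

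## 5 CONCLUSIONS

When the intercept noise is independent of the coupling, fluctuations of the coupling carry information about the equilibrium. Formula (2) gives the worst-case value of that information. Two evaluations per sample extract all of it, and in high dimension one evaluation extracts none.

Two questions remain open. One is whether $c_\star$ can be attained together with an optimal burn-in. The other is whether a dimension-free method can adapt to the best constant for each individual law of $B_\xi$.

## A PROOF OF THEOREM 3.1

We use the matrix van Trees inequality in the following form. Let $\theta\in\mathbb R^m$ have density $\prod_i a^{-1}\cos^2(\pi\theta_i/2a)$ on $[-a,a]^m$. Let the data follow a regular model with Fisher information $\mathcal I(\theta)$. Then every estimator satisfies

$$\mathbb E\|\hat\theta-\theta\|^2\ \ge\ \operatorname{tr}\Big(\mathbb E\mathcal I(\theta)+\frac{\pi^2}{a^2}I\Big)^{-1}\ \ge\ \frac{m^2}{\mathbb E\operatorname{tr}\mathcal I(\theta)+m\pi^2/a^2}.\tag{4}$$

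In all our applications, the likelihood is a product of nondegenerate Gaussian densities that are smooth in $\theta$, and the information is bounded.

If $v=0$, take the scalar game $B_\xi=\mu$ with $g_\xi\sim\mathcal N(0,\sigma_g^2I_2/2)$. Then (4) gives the claim. If $\mu=0$, the class contains the classes with small positive $\mu$, and (2) is continuous at $\mu=0$. We may therefore assume $\mu,v>0$.

**The coupling.** Fix integers $J\ge2$ and $d_0\ge1$, and define

$$d_{j+1}=\lceil d_jv/\sigma^2\rceil,\qquad \vartheta_j=d_{j+1}/d_j\in[v/\sigma^2,1].$$

Split the rows and the columns into levels $j=0,\dots,J$ of sizes $d_j$. Let $B$ be diagonal, equal to $\tau I$ on levels $0$ and $J$ and to $\mu I$ on the other levels.

For $j<J$, let $E_j$ be the $d_{j+1}\times d_j$ matrix that selects a uniformly random set of $d_{j+1}$ coordinates. Thus $E_jE_j^\top=I$ and $\mathbb EE_j^\top E_j=\vartheta_jI$. Let $E$ have the block $E_j$ in row level $j+1$ and column level $j$, and zeros elsewhere. With an independent random sign $\varepsilon$, set

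$$B_\xi=B+\sigma\varepsilon E.$$

The matrix $V$ is diagonal. It equals $\sigma^2\vartheta_j\in[v,\sigma^2]$ on column level $j<J$, and $\sigma^2$ on row levels $j\ge1$. It vanishes on column level $J$ and row level $0$, where $B=\tau I$. Hence $V\preceq\sigma^2I$ and $M\succeq\tau^2I$. Also $\|B_\xi\|\le\tau+\sigma\le L$, so Assumption 2.1 holds.

**The intercept.** Fix $q\in(0,1]$ and put

$$t_j=\sigma_g^2\,\frac{q^{J-j}}{1+q+\dots+q^J}.$$

Let the $x$-component of $g_\xi$ be $\mathcal N(0,\Sigma)$, where $\Sigma=(t_j/d_j)I$ on row level $j$. Let its $y$-component be zero, and let $x^*=0$. Then $\mathbb E\|g_\xi\|^2=\sum_jt_j=\sigma_g^2$.

**The information.** The whole function $r_\xi$ is determined by $B_\xi$ and $B_\xi y^*-g_\xi^x$. The information about $y^*$ in one such observation is

$$\mathcal I_1=\mathbb EB_\xi^\top\Sigma^{-1}B_\xi=B\Sigma^{-1}B+\sigma^2\,\mathbb EE^\top\Sigma^{-1}E.$$

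This matrix is diagonal and positive definite. On level $J$ it equals $d_J\tau^2/t_J$. On a level $0<j<J$ it equals

$$\frac{d_j\mu^2}{t_j}+\frac{\sigma^2\vartheta_jd_{j+1}}{t_{j+1}}=\frac{d_j}{t_j}\big(\mu^2+q\sigma^2\vartheta_j^2\big).$$

Discarding level $0$, we obtain

$$\operatorname{tr}\mathcal I_1^{-1}\ge\frac{t_J}{\tau^2}+\sum_{0<j<J}\frac{t_j}{\mu^2+q\sigma^2\vartheta_j^2}.\tag{5}$$

Apply (4) to $y^*$ with $m=\sum_jd_j$ and $a=D/\sqrt m$. This gives $\liminf_KKR_K\ge\operatorname{tr}\mathcal I_1^{-1}$. If $z^*$ is unrestricted, letting $a\to\infty$ gives $KR_K\ge\operatorname{tr}\mathcal I_1^{-1}$ for every $K$.

Now let $d_0\to\infty$, so that each $\vartheta_j\to v/\sigma^2$, and then let $J\to\infty$. The right side of (5) tends to

$$\sigma_g^2\left(\frac{1-q}{\tau^2}+\frac q{\mu^2+qv^2/\sigma^2}\right).$$

In the first case of (2), take $q=1$. In the second case, take $q=\mu\sigma^2/(v(\tau+\mu))<1$. Then $\mu^2+qv^2/\sigma^2=\mu\tau$, and the expression in parentheses equals

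$$\frac1{\tau^2}+\frac{q(\tau-\mu)}{\mu\tau^2}=\frac1{\tau^2}+\frac{\sigma^2}{\tau^2(\tau+\mu)^2}.$$

In both cases the value is $c_\star$. ∎

## B PROOF OF THEOREM 3.2

### B.1 Optimal weights

In the two cases of (2), respectively, set

$$(\alpha,\beta)=\Big(\mu c_\star,\ \frac{vc_\star}{\sigma^2}\Big)\qquad\text{and}\qquad(\alpha,\beta)=\Big(\frac1\tau,\ \frac1{\tau(\tau+\mu)}\Big).$$

Direct substitution gives

$$\alpha\mu+\beta v=1,\qquad\alpha\tau\ge1,\qquad\alpha^2+\sigma^2\beta^2=c_\star.$$

It follows that

$$\alpha\|Au\|+\beta\,u^\top Vu\ge1\qquad\text{for every unit vector }u.\tag{6}$$

To see this, put $s=\|Au\|\ge\mu$. If $s\ge\tau$, the first term suffices. Otherwise the left side is at least $\alpha s+\beta(\tau^2-s^2)$. This function is concave in $s$ and is at least $1$ at both $s=\mu$ and $s=\tau$.

The next lemma turns the scalar inequality (6) into matrix weights with no loss in the constants.

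**Lemma B.1.** *For each $\gamma>0$ there are polynomials $p_1,p_2$, depending only on $\gamma,\alpha,\beta,\sigma,L$, with the following property. For all symmetric $A,V$ of any size that satisfy $\|A\|\le L$, $0\preceq V\preceq\sigma^2I$ and (6),*

$$\|p_1(A,V)\|\le\alpha+\gamma,\qquad\|p_2(A,V)\|\le\beta+\gamma,\qquad\|p_1A+p_2V-I\|\le\gamma.$$

*Proof.* Call a matrix function of $(A,V)$ *approximable* if it is a limit of polynomials in operator norm, uniformly over all such pairs of all sizes. Sums, products and transposes of approximable functions are approximable. So is $X^{-1}$, whenever $X$ is approximable and $\|X^{-1}\|$ is uniformly bounded. Indeed, $X^{-1}=(X^\top X)^{-1}X^\top$, and the first factor has a uniformly convergent Neumann series.

*Step 1: a positive quadratic form.* Fix $\rho\in(0,1)$ and set

$$S=\alpha^2A^2+\rho^2I,\qquad H=I-\beta V.$$

For vectors $w_0,w_1,w_2$, define

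$$a=w_0+2w_1+w_2,\qquad b=w_0-w_2,\qquad c=w_0-2w_1+w_2,$$

$$\ell(w_0,w_1,w_2)=a^\top Sa-2b^\top Hb+\|c\|^2.$$

On square-summable sequences, let $Q(w)=\sum_{i\ge0}\ell(w_i,w_{i+1},w_{i+2})$.

Suppose $w_0=w_1=0$ and extend $w$ by zero to negative indices. The sum may then run over all integers. By Parseval's identity, it is the quadratic form with symbol

$$16\big(t^2S-2t(1-t)H+(1-t)^2I\big),\qquad t=\cos^2(\omega/2).$$

For a unit vector $u$, put $s=\alpha\|Au\|$. Then $u^\top Su=s^2+\rho^2$, and (6) gives $u^\top Hu\le s$. The value of the symbol at $u$ is therefore at least

$$16\big[(ts-(1-t))^2+\rho^2t^2\big].$$

This is positive on the compact set $t\in[0,1]$, $s\in[0,\alpha L]$. So the symbol is bounded below by $\lambda I$ for some $\lambda=\lambda(\rho,\alpha L)>0$.

*Step 2: its minimum.* Partition the matrix of $Q$ according to the indices $\{0,1\}$ and $\{2,3,\dots\}$. The block $Q_{22}$ is banded and uniformly bounded, its entries are polynomials in $(A,V)$, and $Q_{22}\succeq\lambda I$ by Step 1. Hence

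$$\Phi(w_0,w_1)=\min_{w_2,w_3,\dots}Q(w)$$

is the quadratic form with matrix $Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}$. The Neumann series for $Q_{22}^{-1}$ shows that the blocks of this matrix are approximable. After a change of coordinates,

$$\Phi(w_0,w_1)=\varsigma^\top\Pi\varsigma,\qquad\varsigma=\big(2(w_0+w_1),\ 2(w_0-w_1)\big),$$

where $\Pi$ is a symmetric $2\times2$ block matrix with approximable blocks.

*Step 3: two matrix inequalities.* By the definition of $\Phi$,

$$\Phi(w_0,w_1)\le\ell(w_0,w_1,w_2)+\Phi(w_1,w_2).$$

The coordinates of $(w_0,w_1)$ are $(a+b,b+c)$, and those of $(w_1,w_2)$ are $(a-b,b-c)$. The map $(w_0,w_1,w_2)\mapsto(a,b,c)$ is invertible. So for all $a,b,c$,

$$a^\top Sa-2b^\top Hb+\|c\|^2\ \ge\ 4\binom ab^{\!\top}\Pi\binom bc.$$

Let $Y=-2\Pi_{21}$. Taking $b=0$ and $c=-Ya$ gives $Y^\top Y\preceq S$. Taking $a=c=0$ gives $b^\top Yb\ge b^\top Hb$.

*Step 4: the weights.* Define

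$$U=\alpha YS^{-1}A,\qquad G=\alpha UA+\beta V=Y+\beta V-\rho^2YS^{-1}.$$

Since $\|YS^{-1/2}\|\le1$, we have $\|U\|\le1$ and $\|\rho^2YS^{-1}\|\le\rho$. For a unit vector $u$, it follows that

$$u^\top Gu\ge u^\top(H+\beta V)u-\rho=1-\rho.$$

Thus $\|G^{-1}\|\le1/(1-\rho)$. The matrices $P_1=\alpha G^{-1}U$ and $P_2=\beta G^{-1}$ are approximable, and

$$P_1A+P_2V=I,\qquad\|P_1\|\le\frac\alpha{1-\rho},\qquad\|P_2\|\le\frac\beta{1-\rho}.$$

Choose $\rho$ small, and then approximate $P_1$ and $P_2$ by polynomials. ∎

### B.2 One epoch

**Lemma B.2.** *For each $\delta\in(0,1)$ there are $q_1,q_2$ and $k$, depending only on $\delta,\mu,\tau,\sigma,L$, such that an epoch with batch size $b\ge k$ maps the error $e=z-z^*$ to an error $e^+$ with*

$$\|e^+\|_{L^2}\le\delta\|e\|_{L^2}+(1+\delta)\,\sigma_g\sqrt{c_\star/b}.$$

*Proof.* Take $p_1,p_2$ from Lemma B.1. Below, $C$ denotes constants depending only on these polynomials and on $\sigma,L$. A bar denotes an average over the $b$ samples of the first step of the epoch.

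We have $\bar h-A\bar r=\overline{N_\xi A_\xi}\,e+\overline{N_\xi g_\xi}$ and $\mathbb EN_\xi A_\xi=V$. Therefore

$$q_1\bar r+q_2\bar h-e=(p_1A+p_2V-I)e+\Big[p_1\overline{N_\xi}+p_2\big(\overline{N_\xi A_\xi}-V\big)\Big]e+\overline{(p_1+p_2N_\xi)g_\xi}.\tag{7}$$

The first term has $L^2$ norm at most $\gamma\|e\|_{L^2}$.

Given $e$, the second term is an average of independent centered vectors. Since $N_\xi A_\xi=A_\xi^2-AA_\xi$, the fourth-moment bound shows that its $L^2$ norm is at most $C\|e\|_{L^2}/\sqrt b$.

The third term is also an average of independent centered vectors. Independence and $\mathbb EN_\xi=0$ remove the cross term in

$$\mathbb E\|(p_1+p_2N_\xi)g_\xi\|^2=\mathbb E\|p_1g_\xi\|^2+\mathbb E\|p_2N_\xi g_\xi\|^2\le c_\gamma\sigma_g^2,$$

where $c_\gamma=(\alpha+\gamma)^2+\sigma^2(\beta+\gamma)^2$.

It remains to bound the sampling error in the second step of the epoch. For any $w$,

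$$\frac{r_\xi(z+bw)}b=A_\xi w+\frac{A_\xi e+g_\xi}b,\qquad\frac{h_\xi(z+bw)}b=A_\xi^2w+\frac{A_\xi^2e+A_\xi g_\xi}b.$$

Each product uses fresh samples, so it is computed with $L^2$ error at most

$$C\left(\frac{\|w\|_{L^2}}{\sqrt k}+\frac{\|e\|_{L^2}+\sigma_g}b\right).$$

By induction on the degree, the same bound holds, with a larger $C$, for any fixed monomial applied to $w$. Moreover, $g_\xi$ and $A_\xi g_\xi$ are centered, so

$$\|\bar r\|_{L^2}+\|\bar h\|_{L^2}\le C\big(\|e\|_{L^2}+\sigma_g/\sqrt b\big).$$

Combining these estimates with (7) and using $b\ge k$ gives

$$\|e^+\|_{L^2}\le\Big(\gamma+\frac C{\sqrt k}\Big)\|e\|_{L^2}+\Big(\sqrt{c_\gamma}+\frac C{\sqrt k}\Big)\frac{\sigma_g}{\sqrt b}.$$

Since $c_\gamma\to c_\star$ as $\gamma\to0$, it suffices to choose $\gamma$ small and then $k$ large. ∎

### B.3 The restart schedule

Let $\nu$ be the number of matrix products in the second step of an epoch. Set

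$$J=\left\lfloor\frac{\delta K}{k\nu+k+1}\right\rfloor,\qquad b_j=k+\big\lceil\delta^j(1-\delta)^2K\big\rceil.$$

The number of samples used is at most $J(k\nu+k+1)+(1-\delta)K\le K$. For $J\ge1$, iterating Lemma B.2 gives

$$\|\hat z_K-z^*\|_{L^2}\le\delta^J\|z^*\|+(1+\delta)\sigma_g\sqrt{c_\star}\sum_{j<J}\frac{\delta^j}{\sqrt{b_j}}\le\delta^J\|z^*\|+\frac{(1+\delta)\,\sigma_g\sqrt{c_\star/K}}{(1-\delta)(1-\sqrt\delta)}.$$

Square this using $(s+t)^2\le(1+1/\delta)s^2+(1+\delta)t^2$, and choose $\delta$ small in terms of $\epsilon$. This proves the bound in Theorem 3.2. Together with Theorem 3.1, it gives the limit. ∎

## C PROOFS OF THEOREMS 3.3 AND 3.4

### C.1 The information in one evaluation

Let $\Gamma$ be a $d\times d$ standard Gaussian matrix, and set

$$B_\xi=\mu I+\sqrt{v/d}\,\Gamma.\tag{8}$$

Then $V=vI$, $M=\tau^2I$ and $\mathbb EN_\xi^4=v^2(2+1/d)I$. For a unit vector $u$,

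$$\|A_\xi^2u\|_{L^2}\le\mu^2+2\mu\sqrt v+\sqrt3\,v\le L^2.$$

So Assumption 2.1 holds.

**Lemma C.1.** *Under (8), let $\zeta\sim\mathcal N(0,sI_{2d})$ be independent of $\Gamma$. At every $e$, the Fisher information about $e$ in the observation $N_\xi e+\zeta$ has trace at most $6v/s$. For the observation $A_\xi e+\zeta$, the trace is at most $(2d\mu^2+6v)/s$.*

*Proof.* Write $e=(x,y)$ and $\kappa=v/d$. Both observations are Gaussian with covariance

$$\Lambda=sI+\kappa\begin{pmatrix}\|y\|^2I&xy^\top\\yx^\top&\|x\|^2I\end{pmatrix}.$$

In a unit direction $w$, the covariance contributes information

$$i(w)=\tfrac12\|\Lambda^{-1/2}(\partial_w\Lambda)\Lambda^{-1/2}\|_F^2.$$

The mean $Ae$, when present, adds $w^\top A\Lambda^{-1}Aw\le\mu^2/s$.

First let $w=(u,0)$ with $u\perp x$, and put $\tilde y=(0,y)$. Then $\partial_w\Lambda=\kappa(w\tilde y^\top+\tilde yw^\top)$ and $\Lambda w=(s+\kappa\|y\|^2)w$. In particular $w^\top\Lambda^{-1}\tilde y=0$, so

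$$i(w)=\kappa^2\,(w^\top\Lambda^{-1}w)(\tilde y^\top\Lambda^{-1}\tilde y)\le\frac{\kappa^2\|y\|^2}{(s+\kappa\|y\|^2)s}\le\frac\kappa s.$$

The same bound holds for $w=(0,u)$ with $u\perp y$. This covers $2d-2$ orthonormal directions, which together contribute at most $2v/s$.

For the other two directions, write $\Lambda=sI+T(e)T(e)^\top$, where $T(e)$ is the linear map $\Gamma\mapsto\sqrt\kappa(\Gamma y,\Gamma^\top x)$. The map $T(e)$ depends linearly on $e$, and $\|T(w)\|_F^2=v$. Since $\|\Lambda^{-1/2}T(e)\|\le1$,

$$i(w)\le2\|\Lambda^{-1/2}T(w)\|_F^2\le2v/s.$$

Summing over all directions proves the lemma. ∎

Suppose each sample is evaluated once. Given the algorithm's random seed, each query is a function of the earlier responses. The scores of successive responses are then martingale differences. Hence the information in the full transcript has trace at most $K$ times the bound in Lemma C.1.

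### C.2 Proof of Theorem 3.3

*Upper bound.* Repeat §B.2 and §B.3 with $p_2=0$. For $p_1$, take a polynomial in $A$ that uniformly approximates $1/\lambda$ on $\mu\le|\lambda|\le L$. The statistic $h_\xi$ is never used, so each sample is evaluated once. The remaining estimates need only $\|A\|\le L$, $V\preceq\sigma^2I$, $\mathbb Eg_\xi=0$ and $\mathbb E\|g_\xi\|^2\le\sigma_g^2$. This gives the bound of Theorem 3.2 with $1/\mu^2$ in place of $c_\star$, in all three models.

*Lower bound for (a).* Use (8) with $g_\xi\sim\mathcal N(0,sI_{2d})$ and $s=\sigma_g^2/(2d)$. By Lemma C.1 and (4) with $a=D/\sqrt{2d}$,

$$\liminf_{K\to\infty}KR_K\ge\frac{4d^2s}{2d\mu^2+6v}=\frac{\sigma_g^2}{\mu^2+3v/d}.$$

Let $d\to\infty$.

*Lower bound for (b).* Take the scalar coupling $B_\xi=\mu+\sqrt v\,\varepsilon$ with a random sign $\varepsilon$. Restrict to $\|z^*\|\le\rho$, where $\rho\le D$ is small. Set

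$$g_\xi=N_\xi z^*+\zeta,\qquad\zeta\sim\mathcal N(0,sI_2),\qquad2s=\sigma_g^2-v\rho^2,$$

with $\zeta$ independent of $\varepsilon$. Then $\mathbb Eg_\xi=0$ and $\mathbb E\|g_\xi\|^2\le\sigma_g^2$. Since $r_\xi(z)=A_\xi z-Az^*+\zeta$, a fully revealed sample has information $(\mu^2/s)I_2$. By (4), $\liminf_KKR_K\ge2s/\mu^2$. Let $\rho\to0$.

*Lower bound for (c).* Take $B_\xi=\mu+\sqrt v\,K\varepsilon$, where $\varepsilon=\pm1$ with probability $1/(2K^2)$ each and $\varepsilon=0$ otherwise. Then $V=vI$ and $M=\tau^2I$. Let $g_\xi\sim\mathcal N(0,\sigma_g^2I_2/2)$ independently.

With probability at least $1-1/K$, all $K$ couplings equal $\mu$. This event is independent of $z^*$ and of the intercepts. Applying (4) conditionally on it gives $\liminf_KKR_K\ge\sigma_g^2/\mu^2$. ∎

### C.3 Proof of Theorem 3.4

*One evaluation.* Use (8). Let $\chi$ be Bernoulli with mean $1/(2K)$, and let $\zeta\sim\mathcal N(0,sI_{2d})$ with $s=\sigma_g^2/(8d)$. Take $\chi,\zeta,\Gamma$ independent, and set

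$$g_\xi=\zeta+(1-2K\chi)Az^*,\qquad\|z^*\|\le\rho:=\min\Big\{D,\ \frac{\sigma_g}{4\mu}(2K)^{-(p-1)/p}\Big\}.$$

This noise is centered and independent of $B_\xi$. It also satisfies

$$\|g_\xi\|_{L^p}\le\frac{\sigma_g}2+2(2K)^{(p-1)/p}\mu\rho\le\sigma_g.$$

With probability at least $1/2$, all $K$ copies of $\chi$ vanish. On that event, the response at $z$ is $Az+N_\xi(z-z^*)+\zeta$, whose mean does not depend on $z^*$. Apply the first part of Lemma C.1 and (4) conditionally on this event, with $a=\rho/\sqrt{2d}$. We obtain

$$R_K\ge\frac12\cdot\frac{4d^2}{48vdK/\sigma_g^2+4\pi^2d^2/\rho^2}.$$

As $d\to\infty$, the right side tends to $\rho^2/(2\pi^2)=\Omega(K^{-2(p-1)/p})$.

*Two evaluations.* For two independent samples, put $\Delta=A_1-A_2$ and $\zeta=g_1-g_2$. Then $r_1(z)-r_2(z)=\Delta e+\zeta$, where $e=z-z^*$. The vector $\zeta$ is symmetric and independent of $\Delta$. Define

$$\phi(w)=\sqrt{1+\|w\|^2},\qquad\Psi(z)=\mathbb E\,\phi(\Delta e+\zeta).$$

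The function $\Psi$ is convex and even in $e$, so $z^*$ minimizes it.

We claim that $\Psi$ is strongly convex on the ball $\|z\|\le D$. For a unit vector $u$, we have $\mathbb E\|\Delta u\|^2\ge2v$ and $\|\Delta u\|_{L^4}\le2L$. By Markov's inequality, the event $\mathcal E=\{\|\Delta e+\zeta\|>T\}$ has probability at most $(4LD+2\sigma_g)/T$. Choose $T$ so large that Cauchy–Schwarz gives $\mathbb E[\|\Delta u\|^2\mathbf 1_{\mathcal E}]\le v$. Since $\nabla^2\phi\succeq\phi^{-3}I$, we get

$$\nabla^2\Psi\succeq\lambda I,\qquad\lambda=v(1+T^2)^{-3/2}.$$

Let $w=\nabla\phi(r_1(z)-r_2(z))$. The vector $\Delta w$ is an unbiased gradient of $\Psi$. It is computed by evaluating each of the two samples once more, at $z+w$.

To bound its size, put $\hat\zeta=\zeta/\|\zeta\|$, with $\hat\zeta=0$ when $\zeta=0$. Since $\|\zeta\|\le(1+\|\Delta e\|)\,\phi(\Delta e+\zeta)$,

$$\|\Delta w\|\le\|\Delta^2e\|+\|\Delta\hat\zeta\|\,(1+\|\Delta e\|).$$

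By independence and the fourth-moment bound,

$$\|\Delta w\|_{L^2}\le G_0:=8L^2D+2L(1+4LD).$$

Projected stochastic gradient descent with steps $1/(\lambda t)$, applied to a $\lambda$-strongly convex function with gradient second moments at most $G_0^2$, satisfies $\mathbb E\|z_t-z^*\|^2\le4G_0^2/(\lambda^2t)$ [Rakhlin et al., 2012, Lemma 1]. Run it on the ball with $t=\lfloor K/2\rfloor$. ∎

## D PROOF OF PROPOSITION 3.5

Let $B_\xi=\operatorname{diag}(\mu+\sqrt v\,\varepsilon,\ L)$ with a random sign $\varepsilon$. Let $g_\xi$ be centered Gaussian noise of total variance $\sigma_g^2$, supported on the first coordinate of each player. Choose $z^*$ with a nonzero second coordinate. Assumptions 2.1 and 2.2 hold.

The two coordinates decouple. For either one, let $b$ be the sampled diagonal entry, and put $w=(x-x^*)+i(y-y^*)$ and $\tilde g=g^x-ig^y$. One step of same-sample SEG is

$$w^+=(1+i\eta b-\eta^2b^2)\,w-\eta(1+i\eta b)\,\tilde g.$$

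Suppose first that $\eta>1/L$. The second coordinate is multiplied at each step by a fixed number $\omega$ with $|\omega|>1$. A sum of consecutive powers of $\omega$ is nonzero, so no restart removes this error. The average over the final epoch therefore diverges.

Now suppose that $\eta\le1/L$, so that $\eta\tau<1$. Condition on the history up to the last restart and on all later intercepts. The conditional mean $m$ of the first coordinate obeys

$$m^+=am-\eta(1+i\eta\mu)\tilde g,\qquad a=1+i\eta\mu-\eta^2\tau^2,$$

and $|a|^2\le1-\eta^2\tau^2+\eta^4\tau^4<1$. By Jensen's inequality, the average of the next $n$ iterates has mean squared error at least

$$\frac{\eta^2(1+\eta^2\mu^2)\sigma_g^2}{n^2|1-a|^2}\sum_{j=1}^n|1-a^j|^2.$$

Multiplied by $n$, this converges to

$$\frac{(1+\eta^2\mu^2)\sigma_g^2}{\mu^2+\eta^2\tau^4}\ge\frac{\sigma_g^2}{\mu^2+\tau^4/L^2}.$$

Since $n/K\to1$, the proposition follows. ∎
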